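# Hybrid Auto-Bidders in the Proportional Mechanism: Sharp Thresholds for Computing Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid auto-bidder maximizes its value minus $\rho$ times its payment, subject to a return-on-spend constraint. We ask how $\rho$ affects the complexity of pure Nash equilibria of the proportional (Kelly) mechanism. Valuations are linear, there are no budgets, and the bidders on an item are the two or more agents who value it. For $\rho=1$, the equilibrium is given by a classical formula.

With two bidders per item, we find a sharp threshold at $\rho=1/2$. If every agent has $\rho\ge 1/2$, the equilibrium is unique, and a decentralized update rule yields a fully polynomial-time approximation scheme. For every fixed rational $\rho<1/2$, including valuation maximizers, computing an equilibrium to some constant accuracy is PPAD-complete. With up to four bidders per item, the problem is PPAD-complete for every fixed rational $\rho<1$. Both hardness results come from one reduction, which turns any finite market with a strictly unstable direction into a gadget for polymatrix games.

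## 1 Introduction

The proportional mechanism divides each item in proportion to the bids and charges every agent its bid. Thắng [16] recently analyzed it in auto-bidding markets. He proved that, with utility-maximizing and valuation-maximizing agents, every pure Nash equilibrium attains half of the optimal liquid welfare. His model also contains *hybrid* agents, whose parameter $\rho\in[0,1]$ interpolates between these two objectives.

A guarantee at equilibrium is most useful when the agents can find an equilibrium. For utility maximizers with linear valuations and no budgets they can, since the market splits into independent contests. Once $\rho<1$, the return-on-spend constraint may bind, and gains on one item then finance losses on another. We study how much of this coupling the mechanism tolerates.

### 1.1 Model and Definitions

There are $n$ agents and $m$ divisible items. Agent $i$ has value $v_{ij}\ge0$ for item $j$, and $\bar v_i=\sum_j v_{ij}>0$. The bidders on item $j$ are the agents in $N_j=\{i:v_{ij}>0\}$, and we assume $|N_j|\ge2$. A market has *width* $k$ if $|N_j|\le k$ for all $j$.

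Given bids $b_{ij}\ge0$ with total $B_j$, agent $i$ receives the share $d_{ij}=b_{ij}/B_j$, or $0$ if $B_j=0$. Its value is $V_i=\sum_jv_{ij}d_{ij}$ and its payment is $P_i=\sum_jb_{ij}$.

**Agents' objectives and constraints.** Agent $i$ has a parameter $\rho_i\in[0,1]$ and solves
$$\max\ V_i-\rho_iP_i\qquad\text{subject to}\qquad P_i\le V_i\quad(\text{RoS}).$$
This is the model of [16] with linear valuations and without budgets.

**Equilibrium concepts.** A bid profile is an *$\epsilon$-equilibrium* if it satisfies every RoS constraint and no agent $i$ has a deviation that satisfies its own RoS constraint and improves its objective by more than $\epsilon\bar v_i$. An *equilibrium* is the case $\epsilon=0$. In a *weak* $\epsilon$-equilibrium, the profile itself need only satisfy $P_i\le V_i+\epsilon\bar v_i$. Our algorithms produce the stronger notion, and our lower bounds hold for the weaker one.

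### 1.2 State of the Art and Our Contributions

The complexity of auto-bidding equilibria is well understood for second-price auctions. Approximating them is PPAD-hard under budgets [4] and under RoS constraints [15]. Exact computation under RoS constraints is FIXP-complete for every fixed rational cap larger than 1 on the bid multipliers [13, 18], even with two bidders per item [13]. The cap plays the role of $1/\rho$, so these results leave no tractable range near utility maximization.

Such reductions exploit the fact that a losing bidder sets a price without paying anything. In the proportional mechanism, whoever moves a price also pays and receives a share. To our knowledge, the following question has not been considered.

> *How far can hybrid agents depart from utility maximization before equilibria of the proportional mechanism become hard to find?*

We answer it for every width except 3 (Table 1).

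1. In width 2, if all $\rho_i\ge1/2$, the equilibrium is unique. An $\epsilon$-equilibrium can be computed in time polynomial in the input size and $1/\epsilon$ (Theorem 1).
2. In width 2, for every fixed rational $\rho\in[0,1/2)$ common to all agents, computing an $\epsilon$-equilibrium is PPAD-complete for some constant $\epsilon>0$ (Theorem 2).
3. In width 4, the same hardness holds for every fixed rational $\rho\in[0,1)$ (Theorem 2).

| | $0\le\rho<1/2$ | $1/2\le\rho<1$ | $\rho=1$ |
|---|---|---|---|
| width 2 | **PPAD-complete** | **unique, FPTAS** | explicit [12] |
| width 3 | **PPAD-complete** | open | explicit [12] |
| width $\ge4$ | **PPAD-complete** | **PPAD-complete** | explicit [12] |

*Table 1: Linear valuations, RoS constraints and no budgets. Our results are in bold. The constant $\epsilon$ in the hardness results depends on $\rho$.*

As in [16], the KKT conditions summarize each agent by a single number. We study how these numbers respond to one another. In width 2 the response map is a contraction when $\rho>1/2$. In the hard cases we find an unstable direction and damp it until it is exactly neutral. It can then store the mixed strategy of a player in a polymatrix game.

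### 1.3 Further Related Works

**Auto-bidding and complexity.** We refer to [2] for a survey. Second-price throttling with budgets also shows a dependence on width: approximation is tractable with two bids per item and PPAD-hard with three [5]. Afiouni and Kroer [1] study pacing equilibria for a class of mechanisms that includes proportional sharing. There, agents scale their values uniformly and need not best-respond.

**Proportional mechanisms and contests.** For utility maximizers, the single-item game is a lottery contest with a unique equilibrium [12, 14]. Uniqueness in networks of contests is studied in [20]. Hardness results for related games rest on heterogeneous contest exponents [11] or on discrete budgets [3].

**Instability and hardness.** The idea that one badly behaved finite market can be converted into a PPAD-hardness gadget is due to Chen, Paparas and Yannakakis [6], for exchange economies. A coincidence of uniqueness and tractability thresholds is familiar from approximate counting [19]. Lemma 5 uses the classical connection between principal minors and sign reversal [9, 10].

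## 2 Preliminaries

In this section we describe equilibria as fixed points of an explicit map.

**Shadow costs.** For $c\in(0,\infty)^n$, let $B_j(c)$ be the unique solution $B>0$ of
$$\sum_{i\in N_j}\Bigl(1-\frac{c_iB}{v_{ij}}\Bigr)_+=1. \tag{1}$$
It can be computed by sorting the ratios $c_i/v_{ij}$. Let $d_{ij}(c)<1$ be the $i$-th term of (1), and put $b_{ij}(c)=B_j(c)d_{ij}(c)$. We write $V_i(c)$, $P_i(c)$ and $S_i(c)=V_i(c)-P_i(c)$ for the value, payment and *surplus* under $b(c)$.

The total $B_j$ is non-increasing and homogeneous of degree $-1$ in the ratios $c_i/v_{ij}$. This gives the following property.

> **(L)** If every ratio changes by a factor in $[e^{-t},e^t]$, then so does $B_j$, and every share changes by at most $2t$.

Define the *average share* $\bar d_i(c)=\sum_jv_{ij}d_{ij}(c)^2/V_i(c)$, with $\bar d_i=0$ if $V_i=0$. Since $c_ib_{ij}=v_{ij}d_{ij}(1-d_{ij})$,
$$c_iP_i(c)=(1-\bar d_i(c))\,V_i(c). \tag{2}$$
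Finally, set
$$F_i(c)=\max\{\rho_i,\ 1-\bar d_i(c)\}.$$
The map $F$ is unchanged when $c$ is multiplied by a positive scalar.

**Lemma 1.** *Let $0\le\gamma\le1$. If $F_i(c)\le c_i\le(1+\gamma)F_i(c)$ for all $i$, then $b(c)$ is a $\sqrt{2\gamma}$-equilibrium.*

*Proof.* The RoS constraints follow from (2). Fix an agent and drop its index. Consider a feasible deviation with shares $d'_j$, value $V'$ and payment $P'$, and let $\Delta=V'-V$.

The share $d'_j$ costs $b'_j=B_j(1-d_j)d'_j/(1-d'_j)$, and $cB_j\ge v_j(1-d_j)$. Hence
$$v_jd'_j-cb'_j\le v_jd'_j-\frac{v_j(1-d_j)^2d'_j}{1-d'_j}=v_jd_j^2-\frac{v_j(d'_j-d_j)^2}{1-d'_j}.$$
Summing over $j$ and applying (2) and Cauchy–Schwarz,
$$V'-cP'\le V-cP-\Delta^2/\bar v. \tag{3}$$
We have $V-\rho P=\frac\rho c(V-cP)+(1-\frac\rho c)V$, so the deviation gains at most $(1-\rho/c)\Delta$. We may therefore assume $\Delta>0$.

If $F=\rho$, the gain is at most $\gamma\bar v$. Otherwise $c(V-P)=(c-F)V\le\gamma\bar v$. Then (3) and $P'\le V'$ give
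$$\Delta^2/\bar v\le c(V-P)+(c-1)\Delta\le2\gamma\bar v.\qquad\square$$

In particular, if $\|\log c-\log F(c)\|_\infty\le\eta$ with $\eta$ small, then $b((1+2\eta)c)$ is an $O(\sqrt\eta)$-equilibrium.

**Best responses.** Let $\rho_i>0$, and suppose the other agents bid a positive total $B_{-i,j}$ on every item valued by $i$. Every feasible best response of $i$ then admits $c_i\in[\rho_i,1]$ such that
$$d_{ij}=(1-c_iB_j/v_{ij})_+\ \text{ on those items},\qquad\text{and}\qquad V_i=P_i\ \text{ if }c_i>\rho_i. \tag{4}$$
Indeed, if $v_{ij}\le B_{-i,j}$ for all such $j$, only the zero bid is feasible and $c_i=1$ works. Otherwise the agent's concave program has a strictly feasible point. Its KKT conditions give (4) with $c_i=(\rho_i+\mu_i)/(1+\mu_i)$, where $\mu_i$ is the multiplier of RoS, as in [16].

**Proposition 1.** *If all $\rho_i>0$, the equilibria are exactly the profiles $b(c)$ with $c=F(c)$, and one exists. For arbitrary $\rho_i\in[0,1]$ and $\epsilon>0$, computing an $\epsilon$-equilibrium is in PPAD.*

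*Proof.* Fixed points give equilibria by Lemma 1. Conversely, in an equilibrium every item receives at least two positive bids. A sole bidder would halve its bid, and an item without bids could be bought arbitrarily cheaply. So (4) holds for all agents, and the profile is $b(c)$. If $V_i>0$, then (2) and (4) give $c_i=F_i(c)$. If $V_i=0$, we may take $c_i=1=F_i(c)$.

The map $F$ sends $\prod_i[\rho_i,1]$ to itself. Let $v_{\min}$ be the smallest positive value. We have $\bar d_i\le\max_jd_{ij}\le V_i/v_{\min}$, so $\bar d_i$ is continuous in the shares. Where $V_i>0$,
$$\Bigl|\frac{\partial\bar d_i}{\partial d_{ij}}\Bigr|=\frac{v_{ij}|2d_{ij}-\bar d_i|}{V_i}\le2+\frac{v_{ij}}{v_{\min}}.$$
By (L), $F$ is Lipschitz with a constant at most exponential in the input size. It is also computable in polynomial time. Brouwer's theorem gives a fixed point, and for such maps, finding $c$ with $\|F(c)-c\|_\infty\le\eta$ is in PPAD [8]. Now apply Lemma 1.

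Changing $\rho_i$ by at most $\epsilon/2$ changes the gain between two feasible bids by at most $\epsilon\bar v_i/2$. This covers $\rho_i=0$. $\square$

When all $\rho_i=1$, we recover the classical unique equilibrium $b(\mathbf 1)$.

**Outline of the analysis.** Section 3 bounds the derivative of $F$ in width 2. Section 4 builds markets whose equilibria all lie near $c=\rho\mathbf 1$. There the equilibrium conditions are essentially a linear complementarity problem, and we design its matrix.

## 3 Uniqueness and Convergence with Two Bidders per Item

In this section the parameters $\rho_i$ may differ between agents.

**Lemma 2.** *In width 2, $|F_i(c)-F_i(c')|\le\frac12\|\log c-\log c'\|_\infty$ for all $i,c,c'$.*

*Proof.* It suffices to prove this for $\bar d_i$. Fix $i$, drop its index from the shares, and let $l(j)$ be its opponent on item $j$. Then
$$d_j=\frac{v_{ij}/c_i}{v_{ij}/c_i+v_{l(j)j}/c_{l(j)}}\in(0,1).$$
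Move $\log c$ in a direction $z$ with $\|z\|_\infty\le1$. The derivative of $d_j$ is $d_j(1-d_j)(z_{l(j)}-z_i)$.

Let $\mathbb E$ average over items with weights $v_{ij}d_j/V_i$, so that $\mathbb E d_j=\bar d$. The derivative of $\bar d$ is
$$\mathbb E\bigl[f_j\,(z_{l(j)}-z_i)\bigr],\qquad\text{where } f_j=(2d_j-\bar d)(1-d_j).$$
Its absolute value is at most $\mathbb E|f|+|\mathbb Ef|=2\max\{\mathbb Ef_+,\mathbb Ef_-\}$.

Since $\bar d(2d_j-\bar d)\le d_j^2$, we have $\bar df_j\le d_j^2(1-d_j)\le d_j/4$. Thus $\mathbb Ef_+\le1/4$. Since $-f_j\le\bar d(1-d_j)$, we also have $\mathbb Ef_-\le\bar d(1-\bar d)\le1/4$. $\square$

**Theorem 1.** *Consider a market of width 2 with linear valuations, no budgets, and $\rho:=\min_i\rho_i\ge1/2$. It has exactly one equilibrium. For $0<\epsilon\le 1/2$, an $\epsilon$-equilibrium can be computed with*
$$O\Bigl(\frac{\log(1/\epsilon)}{\max\{2\rho-1,\epsilon\}}\Bigr)$$
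*rounds of fixed-point iteration, each taking polynomial time.*

*Proof.* Suppose $c\ne c'$ are fixed points, and let $i$ maximize $|\log c_i-\log c'_i|$. By Lemma 2 and $c_i,c'_i\ge1/2$,
$$|c_i-c'_i|\le\tfrac12|\log c_i-\log c'_i|<|c_i-c'_i|,$$
a contradiction. Existence and uniqueness follow from Proposition 1.

For the algorithm, first raise every $\rho_i$ to at least $(1+\epsilon)/2$. This costs at most $\epsilon/2$ in accuracy. Let $\rho$ now denote the new minimum.

Since $F_i\ge\rho$, Lemma 2 shows that $F$ contracts $\|\log c-\log c'\|_\infty$ by the factor $1/(2\rho)$. Starting from $c=\mathbf1$, after $t$ rounds of $c\leftarrow F(c)$ we have
$$\|\log c-\log F(c)\|_\infty\le(2\rho)^{-t}\log2.$$
Rounding each iterate to precision $\omega$ adds $O(\omega/(2\rho-1))$ to this bound. Once the bound is a small multiple of $\epsilon^2$, Lemma 1 gives an $\epsilon/2$-equilibrium for the raised parameters. $\square$

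**Remark.** By (2), the update reads $c_i\leftarrow\max\{\rho_i,\ c_iP_i/V_i\}$. Each agent multiplies its shadow cost by its own ratio of spend to value.

The bound $1/2$ is sharp for uniqueness. Take one item and two agents with value 1 and parameter $\rho<1/2$. For every $x\in(\rho,1-\rho)$, the bids $(x,1-x)$ form an equilibrium, by Lemma 1 with $c=(1-x,x)$.

## 4 Hardness below the Thresholds

From now on all agents have the same rational parameter $\rho$. Until Section 4.3 we assume $0<\rho<1$, and we write $s=1-\rho$.

A market is *$L$-bounded* if it has width $L$, every agent values at most $L$ items, and all positive values lie in $[1/L,L]$. A *$\gamma$-solution* is a vector $c\in[\rho,1]^n$ such that
$$S_i(c)\ge-\gamma\ \text{ for all }i,\qquad S_i(c)\le\gamma\ \text{ whenever }c_i>\rho.$$
It suffices to prove that $\gamma$-solutions are hard to find.

**Lemma 3.** *For all $\rho\in(0,1)$, $L$ and $\gamma>0$, there is $\epsilon>0$ with the following property. From a weak $\epsilon$-equilibrium of an $L$-bounded market, a $\gamma$-solution can be computed in polynomial time.*

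*Proof.* For $\epsilon\le1$, all bids are at most $2L^2$. No agent can increase both $V_i-P_i$ and $V_i-\rho P_i$ by more than $\epsilon L^2$, since such a deviation would be feasible and too profitable.

*Step 1: opposing bids are bounded below.* Let $\theta$ be a small constant, and suppose $B_{-i,j}<\theta^4$ for some $i\in N_j$.

- If $b_{ij}\ge\theta$, lowering it to $\theta^2$ increases both quantities by at least $\rho(\theta-\theta^2)-L\theta^2$.
- If $b_{ij}<\theta$, then $B_j<2\theta$. Some agent of $N_j$ has share at most $1/2$. By bidding $\sqrt\theta$, it increases both of its quantities by at least $(\frac12-2\sqrt\theta)/L-\sqrt\theta$.

Both bounds are positive constants. So for small $\epsilon$ we always have $B_{-i,j}\ge\theta^4$.

*Step 2: approximate KKT conditions.* Fix a small $\gamma'>0$. We claim that for small $\epsilon$, every agent has some $c_i\in[\rho,1]$ with
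$$|d_{ij}-(1-c_iB_j/v_{ij})_+|\le\gamma'\ \text{ on its items},\qquad V_i-P_i\le\gamma'\ \text{ if }c_i>\rho. \tag{5}$$
By Step 1, an agent's data $(v_{ij},B_{-i,j},b_{ij})_j$ range over a compact set. If the claim fails, take a convergent sequence of counterexamples with $\epsilon\to0$. The limit bid is feasible.

It is also a best response. A strictly feasible deviation stays feasible along a tail of the sequence, so it does not improve on the limit bid. By concavity, such deviations are dense in the feasible set, unless zero is the only feasible bid. Hence (4) holds in the limit, and its $c_i$ satisfies (5) along a tail. This proves the claim.

At the cost of doubling $\gamma'$, we can find $c_i$ by searching a fixed grid that contains $\rho$.

*Step 3: comparison with $b(c)$.* Summing (5) over $N_j$ shows that $B_j$ solves (1) up to $O(\gamma')$. Wherever the left side of (1) is positive, its slope is at most $-\rho/L$. Thus $|B_j-B_j(c)|=O(\gamma')$. It follows that $|d_{ij}-d_{ij}(c)|=O(\gamma')$ and $|V_i-P_i-S_i(c)|=O(\gamma')$. Take $\gamma'$ and $\epsilon$ small enough. $\square$

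**Linearization.** An *item of mass $w$ with shares $(x_i)$*, where $x_i\in(0,1)$ and $\sum x_i=1$, is an item that participant $i$ values at $\rho w/(1-x_i)$. At $c=\rho\mathbf1$, its total bid is $w$ and its shares are the $x_i$.

Write $c_i=\rho e^{u_i}$, and define the mean $\bar u$ on this item by
$$\sum_i(1-x_i)(u_i-\bar u)=0. \tag{6}$$
By (1), to first order the total bid is $w(1-\bar u)$ and the share of $i$ is $x_i-(1-x_i)(u_i-\bar u)$. The item therefore contributes
$$w\Bigl[g(x_i)+(s-x_i)u_i+(2x_i-s)\bar u+O(\|u\|_\infty^2)\Bigr],\qquad g(x)=\frac{x(x-s)}{1-x}, \tag{7}$$
to $S_i$.

For a market made of such items, we write the sum of these contributions as $S=S^0+Au+O(\|u\|_\infty^2)$. We also put $Q_i=\sum_j(v_{ij}-w_j)_+^2/v_{ij}$, summing over the items valued by $i$. An item adds a positive amount to $Q_i$ exactly when $x_i>s$.

The next inequality holds globally. It will exclude solutions far from $\rho\mathbf1$.

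**Lemma 4.** *Let $c\in[\rho,1]^n$, let $c_i$ be a largest coordinate, and put $\tau=(1-c_i)/s$. Then*
$$S_i(c)\ge\tau S_i^0+(1-\tau)Q_i.$$

*Proof.* We argue item by item and normalize $v_{ij}=1$. Let $w$ and $x=1-\rho w$ be the total bid and the share of $i$ at $\rho\mathbf1$. Let $B$ and $d$ be those at $c$. Monotonicity and homogeneity give $B\le w$ and $c_iB\ge\rho w$, so $d\le x$. Note that $c_i=\tau\rho+1-\tau$.

*Case 1: $w\le1$.* We have $d\ge1-c_iw=\tau x+(1-\tau)(1-w)$ and $1-B\ge1-w\ge0$. Multiplying,
$$(1-B)d\ge\tau(1-w)x+(1-\tau)(1-w)^2.$$

*Case 2: $w>1$.* We must show $(B-1)d\le\tau(w-1)x$. This is clear if $B\le1$ or $d\le\tau x$. Otherwise $1-c_iB>\tau(1-\rho w)$, which rearranges to $c_i(B-1)<\tau\rho(w-1)$. Hence $B-1<\tau(w-1)$, and $d\le x$ finishes the proof. $\square$

### 4.1 From instability to hardness

An *unstable cell* is a finite market of items as above, together with a nonzero vector $z$ of *labels*, such that
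$$S_i^0=0\quad\text{and}\quad z_i(Az)_i<0\qquad\text{whenever }z_i\ne0.$$

**Lemma 5.** *In an unstable cell there are a set $I$ of agents with nonzero labels, a number $\lambda>0$, and vectors $\zeta,\xi\in\mathbb R^I$ such that $T=A_{II}+\lambda\,\mathrm{Id}$ satisfies:*

1. *$T\zeta=0$, $\xi^\top T=0$, and $\zeta_i\xi_i>0$ for all $i\in I$;*
2. *if $r_i(Tr)_i\le0$ for all $i\in I$, then $r$ is a multiple of $\zeta$;*
3. *$\zeta$ has entries of both signs.*

*Proof.* For a square matrix $X$ and a diagonal matrix $D$,
$$\det(X+D)=\sum_J\det X_{JJ}\prod_{i\notin J}D_{ii}, \tag{8}$$
where the empty minor is 1.

Let $C$ be the support of $z$. Then $(A_{CC}+D)z_C=0$ for a diagonal $D$ with positive entries. By (8), $A_{CC}+\lambda\,\mathrm{Id}$ has a non-positive principal minor at $\lambda=\min_iD_{ii}$. For large $\lambda$ it has none.

Take the largest $\lambda$ at which it has one. By continuity, all principal minors are then non-negative. Let $I$ be an inclusion-minimal set whose minor vanishes. Then $T$ is singular and all its proper principal minors are positive. Its adjugate therefore has rank one and a positive diagonal. Writing the adjugate as $\zeta\xi^\top$ gives the first claim.

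Let $r\neq0$ be as in the second claim, with support $J$. Then $(T_{JJ}+D)r_J=0$ for some diagonal $D\ge0$. By (8), this forces $J=I$ and $D=0$. So $r\in\ker T=\mathbb R\zeta$.

For the third claim, suppose that $\zeta>0$, after a change of sign if necessary. Put $u=t\zeta$ on $I$ and $u=0$ elsewhere, and let $i$ maximize $\zeta_i$. Lemma 4 gives $S_i\ge0$ for small $t>0$. This contradicts $S_i=-t\lambda\zeta_i+O(t^2)$. $\square$

**The source problem.** There is a constant accuracy at which finding a well-supported Nash equilibrium is PPAD-hard in polymatrix games of degree 3 with two actions per player and bounded payoffs [17]; see also [7].

Encode the mixed strategy of player $a$ by $y_a\in[-1,1]$. The payoff advantage of its first action is an affine function
$$h_a(y)=q_a+\sum_{a'\ne a}K_{aa'}y_{a'},$$
where $K$ has at most three nonzero entries in each row and column. After rounding, the coefficients lie in a fixed finite set. Consequently, for some constant $\epsilon_0>0$, it is PPAD-hard to find $y$ with
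$$y_a<1-\epsilon_0\ \Rightarrow\ h_a(y)\le\epsilon_0,\qquad y_a>-1+\epsilon_0\ \Rightarrow\ h_a(y)\ge-\epsilon_0. \tag{9}$$
Indeed, rounding the coordinates within $\epsilon_0$ of $\pm1$ gives an $O(\epsilon_0)$-well-supported equilibrium.

**Proposition 2.** *Suppose an unstable cell of width $k$ exists for $\rho\in(0,1)$. Then for some constants $L$ and $\gamma>0$, finding a $\gamma$-solution in $L$-bounded markets of width $k$ with parameter $\rho$ is PPAD-hard.*

*Proof.* Take $I,\lambda,T,\zeta,\xi$ from Lemma 5. Let $\eta>0$ be a small constant, and put $\delta=\eta^2$ and $\gamma=\delta^2$. Constants in $O(\cdot)$ depend neither on $\eta$ nor on the game. The notation $o(1)$ refers to $\eta\to0$, uniformly over games.

For each player $a$, take a copy of the cell and let $I_a$ be its copy of $I$. Agents in the sets $I_a$ are *active*. All other agents, including those added below, are *anchors*. Fix two agents of $I$ at which $\zeta$ is positive and negative respectively, and call their copies $a^+$ and $a^-$.

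If $K_{aa'}>0$, let $l(a,a')=a'^-$. If $K_{aa'}<0$, let $l(a,a')=a'^+$. For active agents, substitute $u_i=\delta(|\zeta_i|+r_i)$, and write $r^a$ for the restriction of $r$ to $I_a$.

We add items so that, whenever all anchors have $u=0$, each $i\in I_a$ satisfies $S_i^0+(Au)_i=\delta R_i$, where
$$R_i=(Tr^a)_i-\eta\,\mathbf 1_{i=a^+}\Bigl(q_a+\sum_{a':K_{aa'}\neq 0}K_{aa'}\frac{r_{l(a,a')}}{\zeta_{l(a,a')}}\Bigr). \tag{10}$$

*Links.* For each $K_{aa'}\ne0$, add an item with share $s/2$ for $l=l(a,a')$ and share $1-s/2$ for $a^+$. By (7), each unit of mass adds $\rho(2-s)$ to $A_{a^+l}$ and nothing to $A_{la^+}$. Choose the mass so that the first contribution is $-\eta K_{aa'}/\zeta_l$, which is positive. All off-diagonal coefficients now agree with (10).

*Tuning.* For each active $i$, it remains to add a prescribed vector $(O(\eta),\lambda+O(\eta))$ to $(S^0_i,A_{ii})$. Consider an item shared with a fresh anchor, on which $i$ has share $x$. Each unit of mass adds $(g(x),\alpha(x))$, where $\alpha(x)=s-x+(2x-s)(1-x)$.

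Since $\alpha(s)=s\rho>0$, we can fix $x^-<s<x^+$ with $\alpha(x^\pm)>0$. As $g(x^-)<0<g(x^+)$, the two resulting vectors are linearly independent, and $(0,\lambda)$ is a strictly positive combination of them. So two such items, with masses $\Theta(1)$, give (10) exactly. Now $S_i^0=O(\delta)$ and $Q_i=\Omega(1)$ for every active agent.

*Anchors.* Give each anchor created so far a fresh partner, which is also an anchor. The two share two items of mass 1, with shares $(p,1-p)$ and $(1-p,p)$. For a constant $p$ close to 1, all anchors have $S^0_i\ge1$ and $Q_i\ge1$.

The market has width $k$, and every agent values a bounded number of items. Once $\eta$ is fixed, its values come from a fixed finite set. By (L), we may replace them with rationals so that each $S_i$ changes by at most $\gamma$ on $[\rho,1]^n$. It thus suffices to decode a $2\gamma$-solution $c$ of the unrounded market.

*Step 1: localization.* Let $c_i$ be a largest coordinate. If $c_i>\rho$, Lemma 4 gives
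$$2\gamma\ge S_i(c)\ge-O(\delta)+\frac{c_i-\rho}{s}\,Q_i.$$
So $\|u\|_\infty=O(\delta)$ and $\|r\|_\infty=O(1)$. Every anchor then has surplus at least $1-O(\delta)>2\gamma$, so it has $u=0$.

Consequently $S_i(c)=\delta R_i+O(\delta^2)$ for active agents, and
$$R_i\ge-O(\delta),\qquad R_i\le O(\delta)\ \text{ unless }r_i=-|\zeta_i|. \tag{11}$$

*Step 2: each copy stores one number.* By (11), $r_iR_i\le O(\delta)$, so $r_i(Tr^a)_i\le O(\eta)$ for all $i\in I_a$. The second claim of Lemma 5 and compactness give
$$r^a=y_a\zeta+o(1),\qquad\text{where }y_a:=r_{a^+}/\zeta_{a^+}.$$
Since $r_i\ge-|\zeta_i|$ and $\zeta$ takes both signs, $|y_a|\le1+o(1)$.

*Step 3: the number is a best response.* Since $\xi^\top T=0$,
$$\sum_{i\in I_a}\xi_iR_i=-\eta\,\xi_{a^+}\bigl(h_a(y)+o(1)\bigr). \tag{12}$$
Suppose $y_a<1-\epsilon_0/2$. Agents with $\zeta_i<0$ then have $r_i>-|\zeta_i|$, so $|R_i|=O(\delta)$. The other agents of $I_a$ have $\xi_i>0$ and $R_i\ge-O(\delta)$. The left side of (12) is therefore at least $-O(\eta^2)$, which gives $h_a(y)\le o(1)$.

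Symmetrically, $y_a>-1+\epsilon_0/2$ gives $h_a(y)\ge-o(1)$. For a sufficiently small constant $\eta$, computing $y$ to constant precision and truncating it to $[-1,1]$ yields (9). $\square$

### 4.2 Two unstable cells

**Lemma 6.** *For every $\rho\in(0,1/2)$, there is an unstable cell of width 2.*

*Proof.* Let $\pi=\rho/(1+2\rho)<1/4$, and choose $p\in(0,1)$ with $p(1-p)=\pi$. Take two agents and two items of mass 1, with shares $(p,1-p)$ and $(1-p,p)$. Both agents have
$$S_i^0=g(p)+g(1-p)=\frac{\rho-(1+2\rho)\pi}{\pi}=0.$$
For $z=(1,-1)$, formula (7) gives
$$z_i(Az)_i=\sum_{x\in\{p,1-p\}}\bigl[s-x+(2x-s)(1-2x)\bigr]=8\pi-1-2\rho=-\frac{(1-2\rho)^2}{1+2\rho}<0.\qquad\square$$

For $\rho$ near 1, we treat surplus weighted by the squared label as a resource. One item multiplies this resource by slightly more than 1, but hands it to agents with smaller labels. Other items carry it back with arbitrarily small loss.

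**Lemma 7.** *For every $\rho<1$ sufficiently close to 1, there is an unstable cell of width 4.*

*Proof.* In this proof, asymptotic notation refers to $s\to0$.

Consider an item of unit mass whose mean label, in the sense of (6), is $\bar z$. For a participant with share $x$ and label $z$, define
$$G=z^2g(x),\qquad E=z\bigl[(s-x)z+(2x-s)\bar z\bigr]+\frac{2-s}{s}\,G.$$
Expanding gives the factorization
$$E=(2x-s)\,z\Bigl(\bar z+\frac{x-s}{s(1-x)}\,z\Bigr). \tag{13}$$
By (7), it suffices to build a market in which every agent with a nonzero label has total $G$ equal to zero and total $E$ negative. Totals are weighted by mass.

Call an item *quiet* if $E=0$ for all its participants. Multiplying all labels by a nonzero constant preserves quietness and multiplies all the $G$'s by the same positive factor. So we design quiet items with $\bar z=1$.

By (13), $E=0$ if $x=s/2$, or if
$$z=\frac{s(1-x)}{s-x},\qquad\text{equivalently}\qquad x=\frac{s(z-1)}{z-s}. \tag{14}$$
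A participant obeying (14) satisfies
$$\frac G{s^2}=\frac{x(1-x)}{x-s}=\frac{z(1-z)}{z-s},\qquad(1-x)(z-1)=-\rho\,\frac G{s^2}. \tag{15}$$
It remains to enforce $\sum_ix_i=1$ and the condition $\bar z=1$, which reads $\sum_i(1-x_i)(z_i-1)=0$.

*Step 1: the pump.* Two participants have share $s/2$ and label
$$z_0=\frac{(2-s)^2}{2\rho}=2+\frac{s^2}{2\rho}.$$
Two others have shares $x$ and $x'=1-s-x$, and obey (14). By (15), the condition $\bar z=1$ becomes
$$\frac{x(1-x)}{x-s}+\frac{x'(1-x')}{x'-s}=\frac{(2-s)(z_0-1)}{\rho}. \tag{16}$$
The right side is $2+O(s)$. The left side is $3+O(s)$ at $x=3s/2$ and $1+O(s)$ at $x=(1-s)/2$. So (16) has a solution between these points. By (14), the last two labels then lie in $(-2,0)$.

The first two participants have total $G$ equal to $-s^2z_0^2/(2-s)$. The last two have positive $G$, totalling $s^2$ times the right side of (16). The ratio of gain to loss is
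$$\Lambda=\frac{(2-s)^2(z_0-1)}{\rho z_0^2}=2-\frac2{z_0}>1.$$
After rescaling labels and mass, we obtain a quiet item with the following effect. Two participants with label 1 together lose one unit of $G$, and two participants with labels in $(-1,0)$ together gain $\Lambda$ units.

*Step 2: the lift.* Let $\sigma\in[1,3/2]$ and $\omega\in[2,7]$. All four participants obey (14). Three have labels $\omega,\omega,-\sigma\omega$, and hence positive shares of order $\Theta(s)$. The fourth takes the remaining share $1-\Theta(s)$. Its label is $-\Theta(s^2)$, and it has $G/s^2=\Theta(s)$.

By (15), the condition $\bar z=1$ now says that the $G$'s sum to zero. We have
$$\sum G/s^2=3-(2-\sigma)\omega+O(s).$$
For small $s$ this is positive at $\omega=2$ and negative at $\omega=7$, so it vanishes at some $\omega$.

After rescaling, for every $t>0$ we obtain a quiet item with the following effect. Two participants with label $t$ together lose one unit of $G$. A participant with label $-\sigma t$ gains $1-\ell$, and one with label $-\phi t$ gains $\ell$. Here $\ell=\Theta(s)$ and $\phi=\Theta(s^2)$, uniformly in $\sigma$.

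*Step 3: closing the loop.* Call the absolute value of a label its *level*. Start with a root node of level 1, and send one unit from it through the pump. Every output of level below 1 creates a new node, and every output of level 1 goes to the root. In each subsequent round, every newly created node, of level $t<1$, sends what it received through a lift with $\sigma=\min\{3/2,1/t\}$.

Give one unit at level $t<1$ the potential $\Phi(t)=t^{-1/4}$, and set $\Phi(1)=0$. For small $s$,
$$(1-\ell)\Phi(\sigma t)+\ell\,\Phi(\phi t)\le\bigl((2/3)^{1/4}+O(\sqrt s)\bigr)\Phi(t)\le0.95\,\Phi(t).$$
Since $\Phi\ge1$ below level 1, the amount that has not returned to the root tends to zero. Lifts conserve the total $\Lambda>1$. So after finitely many rounds more than one unit has returned, and we stop there.

Now let every non-root node that forwards its receipts keep a small positive fraction of them. If the fraction is small enough, the root still receives more than one unit. Every node then has a strictly positive balance.

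*Step 4: from nodes to agents.* Replace a node of level $t$ by four agents, two with label $t$ and two with label $-t$. Each pump or lift involves one sending node and two distinct receiving nodes, both different from the sender.

Realize it by eight items of equal mass, one for each choice of a global sign and of one suitably labelled agent at each receiving node. Both suitably labelled agents of the sending node take part. All four agents of a node then have the same total $G$, which is positive. Their total $E$ is zero.

Finally, give each agent an item shared with a fresh agent of label 0, on which its own share is $x=s/4$. On this item $\bar z=(1-x)z$. Hence $G<0$, and (13) gives
$$E=(2x-s)\,z^2\,\frac{x(1-2s+sx)}{s(1-x)}<0.$$
Choose the mass that brings the agent's total $G$ to zero. Its total $E$ is then negative. $\square$

### 4.3 The remaining values of $\rho$

An agent with a small parameter behaves like one with a larger parameter $\rho$ if it can buy unlimited value elsewhere, at the rate of $\rho$ per unit of money. This extends the hardness to the values not covered by Lemmas 6 and 7.

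**Theorem 2.** *For every rational $\rho\in[0,1)$, there is $\epsilon>0$ such that computing an $\epsilon$-equilibrium is PPAD-complete in markets of width 4 with linear valuations, no budgets, and all parameters equal to $\rho$. If $\rho<1/2$, this holds in width 2. Hardness holds even for weak $\epsilon$-equilibria of $L$-bounded markets, with $L$ depending only on $\rho$.*

*Proof.* Membership is Proposition 1. For hardness we distinguish three cases.

**Case 1: $0<\rho<1/2$.** Combine Lemma 6, Proposition 2 and Lemma 3.

**Case 2: $1/2\le\rho<1$.** Choose a rational $\hat\rho\in(\rho,1)$ to which Lemma 7 applies. By Proposition 2, $\gamma$-solutions are hard to find in $L$-bounded markets of width 4 with parameter $\hat\rho$. We may assume $\gamma\le1$.

Take such a market and lower all parameters to $\rho$. Let $H\gg M\gg1$ be constants. For each old agent $i$, add two new agents and three items:

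- an *outside item*, which $i$ values at $\hat\rho M$ and both new agents value at $2\rho M$;
- two items that the new agents value at $(H,1)$ and $(1,H)$.

The new market is bounded and has width 4. Let $c$ be a $\gamma/2$-solution of it. On the item that a new agent values at $H$, the total bid is at most $1/\rho$. So that agent's surplus is $H-O(M)>1$, and its shadow cost is $\rho$.

Now solve (1) on the outside item. If $c_i\ge\hat\rho$, agent $i$ does not bid there. If $c_i<\hat\rho$, the total bid is at least $M$ and the share of $i$ is $(\hat\rho-c_i)/(\hat\rho+c_i)$. It then loses surplus at least $(1-\hat\rho)M(\hat\rho-c_i)/2$.

The surplus of $i$ on the old items is at most $L^2$, so $c_i\ge\hat\rho-O(1/M)$. Moreover, that surplus is at least $-\gamma/2$, and it is at most $\gamma/2$ when $c_i>\hat\rho$. By (L), for large $M$ the vector $(\max\{c_i,\hat\rho\})_i$ is a $\gamma$-solution of the old market. Lemma 3, applied to the new market, completes this case.

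**Case 3: $\rho=0$.** Take a hard $L$-bounded market from Case 1 with parameter $\hat\rho=1/4$, and make every agent a valuation maximizer. For each agent $i$, add an item that $i$ values at $\hat\rho M$. Add also one rival, a valuation maximizer who values only this item, at $M$. The width remains 2.

Consider a weak $M^{-2}$-equilibrium, so that all additive tolerances are $O(1/M)$. Let $V,P$ be the value and payment of $i$ on the old items. Let $y$ and $e$ be its bid and share on the new item.

The rival bids at most $M+1$, by its approximate RoS constraint. If $y<M$, the rival can feasibly bid $M-y$ and obtain value $M-y$. Hence $Me\le y+O(1/M)$, which is also true if $y\ge M$.

The approximate RoS constraint of $i$ now gives $(1-\hat\rho)y\le V-P+O(1/M)$. Therefore $P\le V+O(1/M)$, and the total value of $i$ is at most
$$\frac{V-\hat\rho P}{1-\hat\rho}+O(1/M). \tag{17}$$

Take any deviation on the old items with $P'\le V'$. Put $\rho'=\hat\rho M/(M+1+2L^2)$, and bid
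$$y'=\frac{V'-P'}{1-\rho'}\le2L^2$$
on the new item. This bid brings value at least $\rho'y'$. The combined deviation is feasible, because $V'+\rho'y'=P'+y'$. Its value is at least
$$\frac{V'-\rho'P'}{1-\rho'}=\frac{V'-\hat\rho P'}{1-\hat\rho}-O(1/M).$$
Comparing with (17) gives $V'-\hat\rho P'\le V-\hat\rho P+O(1/M)$. So the bids on the old items form a weak $O(1/M)$-equilibrium of the old market. A sufficiently large constant $M$ completes the reduction. $\square$

**Discussion.** In width 2, the same value of $\rho$ separates guaranteed uniqueness from possible multiplicity, and tractability from hardness. Algorithms are most readily compared across formats through the multiplier cap $1/\rho$. With two bidders per item, the proportional mechanism admits an FPTAS up to cap 2. For any fixed cap below 2, the iteration converges geometrically to the exact equilibrium. For second-price auctions, approximating an exact equilibrium in distance is $\mathrm{FIXP}_a$-complete for every rational cap above 1 [13].

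## 5 Conclusion

For linear valuations without budgets, we located the hybrid parameter at which equilibria of the proportional mechanism become hard to compute. It is $1/2$ with two bidders per item and $1$ with four or more. The RoS constraint alone therefore makes the problem PPAD-complete, even when agents are arbitrarily close to utility maximizers.

We have not settled width 3 for $1/2\le\rho<1$. Lemma 2 uses the two-bidder share formula, whereas both the pump and the lift have four participants. It would also be interesting to determine how the accuracy in Theorem 2 must shrink as $\rho\to1$, and whether the other payment rules considered in [16] have larger tractable ranges.
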